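# When Does Region-Adaptive Guidance Create a Sphinx? A Sharp Threshold for Editing with Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-adaptive guidance edits an image by mixing a source and a target velocity with a different weight at each pixel. UniEdit-Flow found that this avoids the "Sphinx" hybrids caused by mixing latents. We ask when the edit is guaranteed to reach the support of the data. Suppose that the velocities are exact and that the two prompts have a bounded likelihood ratio on a common compact support. For masks that do not depend on the current state, we give a complete answer. The guarantee holds for all such data if and only if the weights lie in $[0,1]$, or in an interval of length at most one whose interior avoids $1/2$. Guidance may therefore be arbitrarily strong, but its spread across pixels may not exceed one. For the min–max mask of Uni-Edit, which depends on the current state, no nontrivial range of weights is safe: three images of three pixels suffice to create a stable Sphinx.

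## 1 Introduction

A pretrained flow model can edit a real image without further training. The image is inverted to an intermediate noise level and then regenerated under a new prompt. To keep the edit local, many methods paste the inversion latents back outside a mask. Jiao et al. (2025) show that this *latent fusion* can join incompatible parts into a hybrid, which they call a Sphinx. Their method, Uni-Edit, fuses velocities instead. By their Appendix B, it follows

$$
v^*=v_S+W(v_T-v_S),\qquad W=\operatorname{diag}\big(\omega(1+m)+m\big),\tag{1}
$$

where $v_S$ and $v_T$ are the source and target velocities, $\omega$ is the guidance strength, and $m$ is a mask with values in $[0,1]$.

Does fusing velocities rule out a Sphinx, at least for a perfectly trained model? Classifier-free guidance (CFG) is known to respect the data support in several settings, but Eq. (1) departs from it in two ways:

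1. *Spatial variation.* The weight $W$ is a matrix, so $v^*$ is in general not a gradient field.
2. *Feedback.* The mask is computed from $v_T-v_S$, so it depends on the current state.

We show that each departure can create a Sphinx, and we determine when. Spatial variation has a sharp threshold (Theorem 4.1). The fusion term $m$ in Eq. (1) uses exactly the permitted spread, and masking the correction term exceeds it for every $\omega>0$. Strictly below the threshold, and for weights above $1/2$, the guarantee needs only an inclusion of supports (Theorem 4.2). Feedback through the min–max mask is unsafe at every positive spread (Theorem 4.3). Both failures persist for smooth data when inversion and editing use sufficiently many steps (Proposition 4.4).

## 2 Related Work

**Region-adaptive editing.** DiffEdit (Couairon et al., 2023) derives a mask from the difference of two predictions and uses it for latent fusion. Guidance weights that vary across coordinates, regions or frequencies appear in Brack et al. (2023), Shen et al. (2024) and Sadat et al. (2025). Eq. (1), its mask and the Sphinx observation are taken from Jiao et al. (2025).

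**Guidance and the data support.** Wan et al. (2025) study the convergence of unguided trajectories to the data. Chidambaram et al. (2024) analyze guidance in one dimension, and obtain off-support samples from score errors. Cao et al. (2026) prove that every guided trajectory approaches the target support when the classes have disjoint compact convex supports and the weight is a scalar at least one. Azangulov et al. (2025) prove support recovery for the stochastic sampler with bounded adaptive scalar weights uniformly above $1/2$, in our normalization. The role of the value $1/2$ is thus already visible in their work. A recent preprint (arXiv:2612.47173) asks which forms of guidance and composition leave the training set. To our knowledge, no threshold for matrix weights has been identified before. Our counterexamples involve no score error.

**Tools.** Deducing almost-everywhere convergence from volume expansion is in the spirit of Rantzer (2001). Our sharpness proof exploits the classical logarithmic growth of triangular truncation (Gohberg and Krein, 1970; Kwapień and Pełczyński, 1970). We construct the structured version that we need by partial fractions, as is standard for arrowhead matrices.

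## 3 Background

### 3.1 Flow Matching

For $c\in\{S,T\}$, let $\pi_c$ be a probability measure with compact support $M_c\subset\mathbb R^d$. The flow interpolates as $Z_t=(1-t)X+t\xi$, with independent $X\sim\pi_c$ and $\xi\sim\mathcal N(0,I)$. Put

$$
y=\frac{z}{1-t},\qquad \lambda=\frac{(1-t)^2}{t^2}.
$$

The posterior of $X$ given $Z_t=z$ is proportional to $e^{-\lambda|x-y|^2/2}\pi_c(dx)$. Write $D_c$ for its mean and $C_c$ for its covariance. The exact velocity is $v_c=(z-D_c)/t$, and $\nabla_yD_c=\lambda C_c$.

### 3.2 Delayed Injection with Regional Weights

An edit starts from a latent at a time $\alpha\in(0,1)$ and follows $dz_t/dt=v^*$ as $t\downarrow0$. We allow any symmetric matrix $W$ in Eq. (1). With primes denoting derivatives in $\lambda$, the edit solves

$$
y'=\frac{b}{2\lambda},\qquad b=D_S+Wg-y,\qquad g=D_T-D_S,\tag{2}
$$

from $\lambda_0=(1-\alpha)^2/\alpha^2$ to $\infty$. The source marginal at time $\alpha$ has a positive density. Null sets of latents therefore have probability zero, and nonempty open sets have positive probability.

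We consider two kinds of weights with range $[w_-,w_+]$.

- A *prescribed* weight is a piecewise continuous function of $t$ alone, with $w_-I\preceq W(t)\preceq w_+I$.
- The *adaptive* weight multiplies all channels of pixel $j$ by $w_-+(w_+-w_-)m_j$. Here $m=\texttt{MASK}(v_T-v_S)$ is obtained by averaging the channels of each pixel, then rescaling affinely to have minimum $0$ and maximum $1$.

Uni-Edit uses the adaptive weight with range $[\omega,2\omega+1]$.

We call a limit point of the edit a *Sphinx* if it lies outside $M_S\cup M_T$. Some relation between the prompts is needed to exclude this: for point masses at $x_S$ and $x_T$, a constant $W$ returns $x_S+W(x_T-x_S)$. We call the laws *comparable* if

$$
\kappa^{-1}\pi_S\le\pi_T\le\kappa\,\pi_S\qquad\text{for some }\kappa<\infty .
$$

The two prompts then reweight a common set of images $M=M_S=M_T$.

## 4 Main Results

### 4.1 Prescribed Masks

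Call a range *safe* if $\operatorname{dist}(z_t,M)\to0$ for almost every latent, in every dimension, for all comparable laws, all $\alpha$, and all prescribed weights with that range.

**Theorem 4.1.** *The range $[w_-,w_+]$ is safe if and only if*

$$
[w_-,w_+]\subseteq[0,1],\qquad\text{or}\qquad w_+-w_-\le1\ \text{ and }\ \tfrac12\notin(w_-,w_+).\tag{3}
$$

*Moreover:*

*(a) Suppose that (3) holds. Suppose also that either $[w_-,w_+]\subseteq[0,1]$, or there are $c_0,k>0$ with $\pi_S(B(x,r))\ge c_0r^k$ for all $x\in M$ and $r\le1$. Then almost every edit converges to a point $z_0\in M$, and $|z_t-z_0|=O(t\log^{3/2}(1/t))$.*

*(b) If (3) fails, there are comparable laws on a finite subset of a sphere, and a constant diagonal $W$ with entries $w_-$ and $w_+$, with the following property. For every $\alpha$, all edits from a nonempty open set of latents converge to the center of the sphere.*

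The mass condition in (a) holds for finite datasets and for densities bounded below on compact smooth manifolds. In (b), the failure probability can be made arbitrarily close to one by taking products of the example, since Eq. (2) then decouples.

To see where the threshold comes from, note that $D_S+Wg$ has Jacobian $\lambda J$, where

$$
J=WC_T+(I-W)C_S.\tag{4}
$$

A flow that preserves a bounded ball cannot keep expanding volume. If the spread is at most one, we can choose $\beta$ with $\beta I\preceq W\preceq(\beta+1)I$. Then $\operatorname{tr}J$ is $\beta\operatorname{tr}(C_T-C_S)$ plus nonnegative terms. Appendix A shows that the first part is nonnegative up to a total derivative and a negligible error. Hesitating between several images would thus expand volume too quickly.

Above the threshold, $\operatorname{tr}J$ can be negative. This alone gives only a saddle. Appendix B uses many coordinates to move every eigenvalue into the left half-plane, at a negligible cost in trace.

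The volume argument also covers spatially varying CFG, where $\pi_S$ is the unconditional law and $\pi_T$ is a class.

**Theorem 4.2.** *Assume only that $M_T\subseteq M_S$. If $W$ is prescribed and $\frac12<w_-\le w_+<w_-+1$, then $\operatorname{dist}(z_t,M_T)\to0$ for almost every latent.*

The proof is in Appendix A. By Theorem 4.1(b), the bound on the spread cannot be increased.

### 4.2 Adaptive Masks

Feedback adds the derivative of the mask to Eq. (4). Min–max normalization bounds the mask but places no bound on this derivative.

**Theorem 4.3.** *Let $w_-<w_+$ be arbitrary and use the adaptive weight. There are comparable laws on three images, each with three pixels and three channels, such that for every $\alpha$ all edits from a nonempty open set of latents converge to a Sphinx. The mask is well defined and smooth near these trajectories.*

This includes Uni-Edit for every $\omega\ge0$. The explicit construction is in Appendix C.

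### 4.3 Inversion and Finite Steps

The next statement transfers the counterexamples to Gaussian mixtures, for which inversion is well posed. The inversion method Uni-Inv of Jiao et al. (2025), with step $h$, starts from the input $\widehat Z_0$ and $\widehat v_0=v_S(\widehat Z_0,0)$, and iterates

$$
\widehat v_i=v_S(\widehat Z_{i-1}+h\widehat v_{i-1},\,ih),\qquad \widehat Z_i=\widehat Z_{i-1}+h\widehat v_i .
$$

**Proposition 4.4.** *Fix $\alpha$ and an example from Theorem 4.1(b) or 4.3, with support $M$. Convolve both laws with $\mathcal N(0,\eta^2I)$. Draw an input from the new source law, invert it by Uni-Inv, and edit it by Euler's method, each with $N$ uniform steps on $[0,\alpha]$. There are $p,r>0$ such that, for all sufficiently small $\eta>0$,*

$$
\liminf_{N\to\infty}\ \Pr\big[\operatorname{dist}(\mathrm{output},M)\ge r/2\big]\ge p .
$$

Both smoothed laws give this region mass $e^{-\Omega(1/\eta^2)}$. The proof is in Appendix D.

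## 5 Application to Uni-Edit

**Variants.** The table applies Theorem 4.1 to ablations of Jiao et al. (2025), at their setting $\omega=5$.

| Variant | Weight | Range | Safe with a prescribed mask |
|---|---|---|---|
| Uni-Edit | $\omega(1+m)+m$ | $[5,11]$ | no |
| Correction without "1+" | $(\omega+1)m$ | $[0,6]$ | no |
| Unmasked fusion | $\omega(1+m)+1$ | $[6,11]$ | no |
| Unmasked correction | $2\omega+m$ | $[10,11]$ | **yes** |
| No correction | $m$ | $[0,1]$ | **yes** |

The last row separates velocity fusion from latent fusion. Latent fusion with a binary mask copies the input's background. If no other image in $M$ has that background, it returns either the input or a Sphinx.

**A safe form of adaptivity.** Suppose that the mask is recomputed at finitely many fixed times, rounded to finitely many values, and held constant otherwise. Then Theorem 4.1 still applies to the resulting ODE. Indeed, each trajectory follows one of finitely many prescribed schedules, and each schedule has a null exceptional set. With such a mask, $W=\operatorname{diag}(\omega+m)$ is safe for every $\omega\ge1/2$.

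**Stochastic sampling.** For $w_->1/2$, our failures are specific to deterministic sampling, because the martingale argument of Azangulov et al. (2025) extends to matrices. Let $\ell$ be the log-ratio of the noised target and source densities, and let $\tau$ be minus the noise variance. Along the guided reverse SDE, Itô's formula and the heat equation give

$$
d\ell=\nabla\ell^\top(W-\tfrac12I)\nabla\ell\,d\tau+\nabla\ell\cdot dB_\tau .
$$

For comparable laws $|\ell|\le\log\kappa$, so $\mathbb E\int|\nabla\ell|^2d\tau<\infty$. By Girsanov's theorem, the path law is absolutely continuous with respect to that of the source process, which ends in $M$.

## 6 Conclusion

For prescribed masks, velocity fusion provably avoids a Sphinx, and condition (3) says exactly how far this extends to stronger guidance. Uni-Edit leaves the safe regime in two independent ways: it masks the correction step, and its mask responds to the current state. Removing the mask from the correction and freezing a rounded mask restores the guarantee in continuous time.

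# Appendix

## A Proof of Sufficiency in Theorem 4.1, and of Theorem 4.2

Integrals in $\lambda$ run from $\lambda_0$ to $\Lambda$, and $\Lambda\to\infty$. Constants may depend on the laws, the range and the trajectory.

### A.1 Volume Bound

The vector $D_S+Wg$ is uniformly bounded. Hence every sufficiently large ball $B$ about the origin is forward invariant under Eq. (2). The flow $\phi_\lambda$ is a diffeomorphism, and Liouville's formula gives

$$
(\log\det\nabla\phi_\lambda)'=\tfrac12\operatorname{tr}J-\frac d{2\lambda}.
$$

Since $\int_B\det\nabla\phi_n\le\operatorname{vol}B$, the subset of $B$ on which $\det\nabla\phi_n>n^2$ has volume at most $n^{-2}\operatorname{vol}B$. Apply Borel–Cantelli over the integers $n$, and use the boundedness of $J$ between integers. For almost every latent,

$$
\int\operatorname{tr}J\,d\lambda\le(d+4)\log\Lambda+O(1).\tag{A.1}
$$

Fix such a trajectory, and a ball $B$ containing it.

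### A.2 Posterior Identities

Define

$$
G_c=-\log\int e^{-\lambda|x-y|^2/2}\pi_c(dx),\qquad \rho_c=\operatorname{dist}(y,M_c),
$$

$$
V_c=\operatorname{tr}C_c,\qquad E_c=V_c+|y-D_c|^2 .
$$

Thus $E_c$ is the posterior mean of $|X-y|^2$. Uniformly for $y\in B$,

$$
\rho_c^2\le E_c\le 2G_c/\lambda\le\rho_c^2+\varepsilon(\lambda),\qquad\varepsilon(\lambda)\to0.\tag{A.2}
$$

The first inequality is immediate. The second holds because $G_c-\lambda E_c/2$ is the relative entropy of the posterior with respect to $\pi_c$. For the third, restrict the integral to a ball of radius $r$ about a nearest point of $M_c$:

$$
2G_c/\lambda\le(\rho_c+r)^2-\frac2\lambda\log\inf_{x\in M_c}\pi_c(B(x,r)).
$$

The infimum is positive by compactness. Let $\lambda\to\infty$ and then $r\to0$. For comparable laws with the mass condition of Theorem 4.1(a), the choice $r=1/\lambda$ gives $\varepsilon(\lambda)=O(\lambda^{-1}\log\lambda)$.

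We have $\partial_\lambda G_c=E_c/2$ and $\nabla_yG_c=\lambda(y-D_c)$. Along the trajectory, therefore, $2G_c'=E_c+(y-D_c)\cdot b$. Write $\Gamma=G_T-G_S$. Since $y-D_S=Wg-b$,

$$
2G_S'=V_S+(y-D_S)\cdot Wg,\qquad 2\Gamma'=E_T-E_S-g\cdot b.\tag{A.3}
$$

Using also $y-D_T=(W-I)g-b$, we get

$$
\begin{aligned}
V_T-V_S&=E_T-E_S-2g\cdot b+g^\top(2W-I)g\\
&=4\Gamma'-(E_T-E_S)+g^\top(2W-I)g .
\end{aligned}
$$

For real $\beta$, set

$$
A_\beta=\operatorname{tr}\big[(W-\beta I)C_T+((\beta+1)I-W)C_S\big]+\beta\,g^\top(2W-I)g .
$$

Then $\operatorname{tr}J=A_\beta+\beta\,(4\Gamma'-E_T+E_S)$, and Eq. (A.1) becomes

$$
\int A_\beta\,d\lambda+\beta\Big(4\Gamma(\Lambda)-\int(E_T-E_S)\,d\lambda\Big)\le O(\log\Lambda).\tag{A.4}
$$

Finally, let $K(\Lambda)=\int(V_S+|g|^2)\,d\lambda$. Eq. (A.3) and Cauchy–Schwarz give $G_S(\Lambda)=O(1+K+\sqrt{\Lambda K})$. By Eq. (A.2),

$$
K(\Lambda)=o(\Lambda)\quad\Longrightarrow\quad\rho_S\to0.\tag{A.5}
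$$

As $z_t-y=O(t)$, it suffices to prove all convergence claims for $y$.

### A.3 Comparable Laws

Assume (3). Take $\beta=0$ if the range lies in $[0,1]$. Otherwise take $\beta=w_-$ if $w_-\ge\frac12$, and $\beta=w_+-1$ in the remaining case $w_+\le\frac12$. In every case,

$$
\beta I\preceq W\preceq(\beta+1)I,\qquad\beta(2W-I)\succeq0 .
$$

Comparability gives $|\Gamma|\le\log\kappa$, and the two posteriors are comparable with constant $\kappa^2$. A variance is the minimum mean squared deviation from a constant, so $C_T\succeq\kappa^{-2}C_S$. Hence $A_\beta\ge\kappa^{-2}V_S$. By Jensen's inequality, $|g|^2$ is at most the target posterior mean of $|X-D_S|^2$, which is at most $\kappa^2V_S$.

The supports agree, so $|E_T-E_S|\le\varepsilon$ by Eq. (A.2). Eq. (A.4) now yields

$$
K(\Lambda)=O\Big(\log\Lambda+|\beta|\int\varepsilon\,d\lambda\Big)=o(\Lambda).
$$

By Eq. (A.5), the range is safe.

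Under either hypothesis of part (a), the same bound gives $K=O(\log^2\Lambda)$. Let $H$ be the maximum of $G_S$ on $[\lambda_0,\Lambda]$. There $|y-D_S|^2\le2H/\lambda$, so Eq. (A.3) gives

$$
H=O\big(1+K+\sqrt{HK\log\Lambda}\big).
$$

Thus $H=O(\log^3\Lambda)$, and the same bound holds for $G_T$. Since $b=(I-W)(D_S-y)+W(D_T-y)$, Eq. (A.2) implies $|y'|=O(\lambda^{-3/2}\log^{3/2}\lambda)$. Integrating to infinity proves (a). ∎

### A.4 Nested Supports

Under the hypotheses of Theorem 4.2, take $\beta=w_-$. Then

$$
A_\beta\ge(w_-+1-w_+)V_S+w_-(2w_--1)|g|^2\ge c\,(V_S+|g|^2)
$$

for some $c>0$. The function $\Delta=\rho_T^2-\rho_S^2$ is bounded and nonnegative along the trajectory. By Eq. (A.2), $E_T-E_S=\Delta+o(1)$ and $\Gamma=\lambda\Delta/2+o(\lambda)$. Eq. (A.4) gives

$$
cK(\Lambda)+\beta\Big(2\Lambda\Delta(\Lambda)-\int\Delta\,d\lambda\Big)\le o(\Lambda).
$$

Dropping $K$ and dividing by $\beta\Lambda$ shows that $2\limsup\Delta\le\limsup\Delta$. Hence $\Delta\to0$. The same inequality then gives $K=o(\Lambda)$. So $\rho_S\to0$ by Eq. (A.5), and $\rho_T^2=\rho_S^2+\Delta\to0$. ∎

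## B Proof of Theorem 4.1(b)

A matrix is *stable* if all its eigenvalues have negative real part.

### B.1 A Trap at the Center of a Sphere

Let $\nu_S,\nu_T$ be laws on the sphere of radius $r$ about $0$ in $\mathbb R^k$. Let $\pi_c$ be the image of $\nu_c$ under a linear isometry $\iota:\mathbb R^k\to\mathbb R^d$, and put $u=\lambda\iota^\top y$. Because $|x|$ is constant on the sphere, $D_c=\iota\mu_c(u)$, where $\mu_c(u)$ is the mean of the law proportional to $e^{u\cdot x}\nu_c(dx)$. The matrix $\nabla\mu_c(0)$ is the covariance of $\nu_c$.

If $W$ is constant or depends only on $g$, then $D_S+Wg=\Phi(u)$ is a function of $u$ alone.

**Lemma B.1.** *Suppose that $\Phi$ is smooth near $0$, that $\iota^\top\Phi(0)=0$, and that $J_0=\iota^\top\nabla\Phi(0)$ is stable. For every $\lambda_*>0$ there is $\delta>0$ such that, if $\lambda_0\ge\lambda_*$ and $|u(\lambda_0)|<\delta$, then $u$ stays where $\Phi$ is smooth and $y\to\Phi(0)$. The convergence is uniform for bounded $\lambda_0$ and $y(\lambda_0)$. The limit is at distance at least $r$ from both supports.*

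*Proof.* Eq. (2) gives $2u'=\iota^\top\Phi(u)+u/\lambda$. Choose $L\succ0$ with $J_0^\top L+LJ_0=-I$. Then

$$
(u^\top Lu)'=-\tfrac12|u|^2+O(|u|^3+|u|^2/\lambda)\le-\tfrac14|u|^2
$$

for small $u$ and all $\lambda$ beyond some $\lambda_1$. On $[\lambda_*,\lambda_1]$, Gronwall's inequality bounds the growth of small solutions by a constant factor. For small $\delta$, therefore, $u$ stays small and decays exponentially.

Integrating $(\sqrt\lambda\,y)'=\Phi(u)/(2\sqrt\lambda)$ gives the stated convergence. Finally, $\Phi(0)$ is orthogonal to the range of $\iota$, so $|\Phi(0)-\iota x|^2=|\Phi(0)|^2+r^2$ on the sphere. ∎

**Lemma B.2.** *Let $\bar\mu_S,\bar\mu_T$ be vectors and let $C_S,C_T\succ0$, with $|\bar\mu_c|^2+\operatorname{tr}C_c=r^2$ for both $c$. These are the means and covariances of two laws with the same finite support on the sphere of radius $r$.*

*Proof.* First consider one pair $(\bar\mu,C)$, with spectral decomposition $C=\sum_j c_je_je_j^\top$. The line $\bar\mu+se_j$ meets the sphere at two parameters with product $-(r^2-|\bar\mu|^2)=-\operatorname{tr}C$. The law on these two points with mean $\bar\mu$ therefore has covariance $(\operatorname{tr}C)e_je_j^\top$. Mixing these laws with weights $c_j/\operatorname{tr}C$ realizes the pair.

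In the affine space of first and second moments $(\bar\mu,\Sigma)$ with $\operatorname{tr}\Sigma=r^2$, the condition $\Sigma\succ\bar\mu\bar\mu^\top$ is open. Put each of the two given moment pairs in the interior of a small simplex inside this open set. Realize all the vertices as above, and let $M$ be the union of the supports. Laws on $M$ then realize a neighborhood of each given pair. Each pair is thus realized by a mixture of some law on $M$ with a small positive multiple of the uniform law on $M$. ∎

### B.2 A Nilpotent Matrix

**Lemma B.3.** *For $n\ge2$, let $P=\operatorname{diag}(p_0,\dots,p_n)$, where $p_0=2$ and $p_k=1/k$ for $k\ge1$. There are real matrices $B_1,B_2$ such that*

$$
\mathsf N=\begin{pmatrix}P&B_1\\B_2^\top&-P\end{pmatrix}
$$

*is nilpotent and the norms $\|P^{-1/2}B_i\|_F$ are bounded independently of $n$.*

*Proof.* Let $R(\zeta)=\prod_{k=0}^n\zeta^2/(\zeta^2-p_k^2)$. Its residues at $\pm p_k$ are $\pm r_k$, where

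$$
r_k=\frac{p_k}2\prod_{j\ne k}\big(1-p_j^2/p_k^2\big)^{-1}.
$$

Wallis' product gives $0<r_0\le\pi/2$. For $k\ge1$,

$$
\prod_{1\le j\le n,\ j\ne k}\Big|1-\frac{k^2}{j^2}\Big|=\frac{(n-k)!\,(n+k)!}{2\,(n!)^2}\ge\frac12 ,
$$

and the index $j=0$ contributes $|1-4k^2|\ge3k^2$. Hence $|r_k|\le1/(3k^3)$.

The function $\Theta(\zeta)=(\zeta+2)(1-R(\zeta))$ vanishes at infinity. Its poles are simple, and lie at $p_k$ for $k\ge0$ and at $-p_k$ for $k\ge1$. The corresponding residues $\theta_k^\pm$ satisfy $|\theta_k^\pm|\le p_k^3$.

Index the two blocks by $a_0,\dots,a_n$ and $b_0,\dots,b_n$. Let the only nonzero off-diagonal entries be

$$
\mathsf N_{b_0a_k}=\xi_k,\quad \mathsf N_{a_kb_0}=\eta_k\quad(k\ge0),\qquad
\mathsf N_{a_0b_k}=\gamma_k,\quad \mathsf N_{b_ka_1}=\delta_k\quad(k\ge1).
$$

After deleting $b_0$, the matrix is triangular in the order $a_0,b_1,\dots,b_n,a_1,\dots,a_n$. The Schur complement formula gives

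$$
\det(\zeta I-\mathsf N)=\big(\zeta+2-\widetilde\Theta(\zeta)\big)\prod_{k\ge0}(\zeta-p_k)\prod_{k\ge1}(\zeta+p_k),
$$

where

$$
\widetilde\Theta(\zeta)=\sum_{k\ge0}\frac{\xi_k\eta_k}{\zeta-p_k}+\frac{\xi_0\eta_1}{(\zeta-2)(\zeta-1)}\sum_{k\ge1}\frac{\gamma_k\delta_k}{\zeta+p_k}.
$$

Choose $\gamma_k\delta_k=(p_k+2)(p_k+1)\theta_k^-$ for $k\ge1$, and $\xi_k\eta_k=\theta_k^+$ for $k\ge2$. In each product, give the two factors equal absolute value. Set $\xi_0=\eta_1=1$ and

$$
\eta_0=\theta_0^+-\sum_{k\ge1}\frac{\gamma_k\delta_k}{2+p_k},\qquad
\xi_1=\theta_1^++\sum_{k\ge1}\frac{\gamma_k\delta_k}{1+p_k}.
$$

Now $\widetilde\Theta$ and $\Theta$ have the same principal parts and vanish at infinity, so they are equal. Therefore $\det(\zeta I-\mathsf N)=\zeta^{2n+2}$. Finally,

$$
\sum_{i=1}^2\|P^{-1/2}B_i\|_F^2=\sum_{k\ge0}\frac{\xi_k^2+\eta_k^2}{p_k}+\sum_{k\ge1}\Big(\frac{\gamma_k^2}2+\delta_k^2\Big)=O\Big(\sum_{k\ge1}k^{-2}\Big).\qquad∎
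$$

The useful feature is that $\operatorname{tr}P$ grows like $\log n$ while these norms stay bounded.

### B.3 Construction of the Laws

Suppose that (3) fails. Exchanging $S$ and $T$ replaces $W$ by $I-W$, so we may assume one of two cases:

- **Case I:** $w_-<\frac12$ and $w_+>1$.
- **Case II:** $w_-\ge\frac12$ and $w_+>w_-+1$.

In Case I, take the scalars $P=B_1=1$ and $B_2=-1$, for which $\mathsf N$ is nilpotent. In Case II, use Lemma B.3. Let $W=\operatorname{diag}(w_-I,w_+I)$, with the same blocks as $\mathsf N$.

Since $w_-\ne w_+$, there are matrices $X_S,X_T$ with

$$
w_-X_T+(1-w_-)X_S=B_1,\qquad w_+X_T+(1-w_+)X_S=B_2 .
$$

Let $\tau_S,\tau_T>0$ satisfy $w_-\tau_T+(1-w_-)\tau_S=1$; they are chosen below. Define

$$
Q=\sum_{c\in\{S,T\}}\tau_c^{-1}X_c^\top P^{-1}X_c+\frac{I}{\operatorname{rank}P},
$$

$$
C_T=\begin{pmatrix}\tau_TP&X_T\\X_T^\top&Q\end{pmatrix},\qquad
C_S=\begin{pmatrix}\tau_SP&X_S\\X_S^\top&\dfrac{w_+Q+P}{w_+-1}\end{pmatrix}.
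$$

Both lower right blocks dominate $Q$, so both matrices are positive definite by Schur complements. Direct calculation gives $WC_T+(I-W)C_S=\mathsf N$ and

$$
\operatorname{tr}(C_T-C_S)=\Big(\tau_T-\tau_S-\frac1{w_+-1}\Big)\operatorname{tr}P-\frac{\operatorname{tr}Q}{w_+-1}.\tag{B.1}
$$

We next find a vector $g_0$ with

$$
g_0^\top(2W-I)g_0=\operatorname{tr}(C_T-C_S).\tag{B.2}
$$

In Case I, take $\tau_S=\tau_T=1$. The form $2W-I$ is indefinite, so $g_0$ exists.

In Case II, we have $\tau_T-\tau_S=(1-\tau_S)/w_-$ and $w_-<w_+-1$. Fix $\tau_S$ small enough that the coefficient of $\operatorname{tr}P$ in Eq. (B.1) is positive. As $n\to\infty$, $\operatorname{tr}P\to\infty$, while $\operatorname{tr}Q$ stays bounded by Lemma B.3. So the right side of Eq. (B.2) is positive for large $n$. Since $2w_+-1>0$, again $g_0$ exists.

Subtract $\epsilon I$ from both $C_S$ and $C_T$, with $\epsilon>0$ small enough to keep them positive definite. Eq. (B.2) is unchanged, and $WC_T+(I-W)C_S$ becomes the stable matrix $\mathsf N-\epsilon I$.

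Put $\bar\mu_S=-Wg_0$ and $\bar\mu_T=(I-W)g_0$. Eq. (B.2) says exactly that

$$
|\bar\mu_S|^2+\operatorname{tr}C_S=|\bar\mu_T|^2+\operatorname{tr}C_T .
$$

Lemma B.2 provides two laws on a sphere with these moments. They are comparable because they have the same finite support. With $\iota=I$, we have $\Phi(0)=\bar\mu_S+Wg_0=0$ and $\nabla\Phi(0)=\mathsf N-\epsilon I$. Lemma B.1 completes the proof. ∎

## C Proof of Theorem 4.3

**The laws.** The points $q_1=(7,4)$, $q_2=(-4,-7)$ and $q_3=(-8,-1)$ lie on the circle of radius $\sqrt{65}$. For $|s|\le1$, define

$$
\nu^s=\frac{5+s}8\Big(\frac7{11}\delta_{q_1}+\frac4{11}\delta_{q_2}\Big)+\frac{3-s}8\Big(\frac15\delta_{q_1}+\frac45\delta_{q_3}\Big).
$$

This law charges all three points. Its mean is $(s,0)$ and its covariance is

$$
C(s)=\begin{pmatrix}46-3s-s^2&22+2s\\22+2s&19+3s\end{pmatrix}.
$$

Set $w=(w_-+3w_+)/4$ and $\epsilon=1/(1+|w|)$. Take $\nu_S=\nu^{-w\epsilon}$ and $\nu_T=\nu^{(1-w)\epsilon}$.

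**The images.** Put $\gamma=80/(\epsilon(w_+-w_-))$. For small $a>0$, choose linear isometries $\iota_2,\iota_3:\mathbb R^2\to\mathbb R^3$ such that $\iota_2x$ and $\iota_3x$ have channel means

$$
-a\,x_1\qquad\text{and}\qquad-a\,(x_1/2-\gamma x_2).
$$

To see that they exist, let $U$ be an isometry from $\mathbb R^2$ onto the zero-mean plane in $\mathbb R^3$. For any $|f|\le1$, the map

$$
x\mapsto(f\cdot x)\mathbf 1/\sqrt3+U(I-ff^\top)^{1/2}x
$$

is an isometry with channel mean $f\cdot x/\sqrt3$.

The map $\iota x=(0,\iota_2x,\iota_3x)/\sqrt2$ is an isometry into the space of three-pixel images. The dataset is $\{\iota q_1,\iota q_2,\iota q_3\}$.

**The mask.** Let $h(u)=\mu_T(u)-\mu_S(u)$, so that $h(0)=(\epsilon,0)$ and $v_T-v_S=-\iota h/t$. The channel means of $v_T-v_S$ are a positive multiple of $(0,\ h_1,\ h_1/2-\gamma h_2)$. Near $u=0$, therefore,

$$
m=\Big(0,\ 1,\ \frac12-\gamma\frac{h_2}{h_1}\Big),\qquad
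\iota^\top W\iota=\Big(w-\frac{40}\epsilon\,\frac{h_2}{h_1}\Big)I .
$$

**Stability.** It follows that $\Phi$ is smooth near $0$, with

$$
\iota^\top\Phi(u)=\mu_S(u)+wh-\frac{40}\epsilon\,\frac{h_2}{h_1}\,h .
$$

This vanishes at $u=0$. Since $\nabla h_2(0)=(2\epsilon,3\epsilon)$, its Jacobian there is

$$
\begin{aligned}
J_0&=(1-w)\,C(-w\epsilon)+w\,C((1-w)\epsilon)-\begin{pmatrix}80&120\\0&0\end{pmatrix}\\
&=\begin{pmatrix}-34-w(1-w)\epsilon^2&-98\\22&19\end{pmatrix}.
\end{aligned}
$$

As $|w(1-w)|\epsilon^2\le1$, the trace is at most $-14$ and the determinant is at least $1491$. So $J_0$ is stable, and Lemma B.1 applies. ∎

## D Proof of Proposition 4.4

Let $\sigma=t/(1-t)$ and redefine $\lambda=1/(\sigma^2+\eta^2)$. By Tweedie's formula, the smoothed velocities are

$$
v_c=-y+\frac{t\lambda}{(1-t)^2}\big(y-D_c(y,\lambda)\big),
$$

where $D_c$ is the denoiser of the unsmoothed law. For $t>0$, the difference $v_T-v_S$ is still a negative multiple of $g$, so the mask is the same function of $u$. Changing variables shows that the edit still solves Eq. (2), but now stops at $\lambda=\eta^{-2}$.

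By the uniformity in Lemma B.1, there is an open ball $\mathcal B$ of latents, independent of small $\eta$, whose exact edits end within $r/4$ of $\Phi(0)$. Here $r$ is the radius of the sphere. The exact source flow carries the input law to the law of

$$
(1-\alpha)X+\sqrt{\alpha^2+(1-\alpha)^2\eta^2}\;\xi,\qquad X\sim\pi_S .
$$

This law gives $\mathcal B$ mass at least some $p>0$, uniformly in $\eta\le1$.

Now fix $\eta$. The source velocity is smooth on $\mathbb R^d\times[0,\alpha]$ and globally Lipschitz in space. By the discrete Gronwall inequality, the Uni-Inv iterates and velocities from a fixed input stay bounded as $N\to\infty$. Uni-Inv is thus Euler's method with its arguments perturbed by $O(1/N)$, and it converges to the exact latent.

If that latent lies in $\mathcal B$, the editing velocity is smooth in a neighborhood of its trajectory, up to $t=0$. The Euler edit therefore converges to the exact edit, which is at distance at least $3r/4$ from $M$. Fatou's lemma finishes the proof. ∎

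## E Limitations and Future Work

Our results concern exact velocities, and we report no experiments on trained models. The guarantees are for the continuous-time flow, and Proposition 4.4 lets $N\to\infty$ at fixed smoothing. They do not say how often a Sphinx occurs in a 15-step edit of a photograph. Reaching the data support is also a different goal from preserving the background.

Three questions remain open here. The dimension in Case II is large, and we have not determined the smallest dimension in which the threshold is sharp. Outside the hypotheses of Theorem 4.1(a), we prove that the distance to the support vanishes, but not that the trajectory has a limit. Finally, Theorem 4.2 does not cover the boundary cases $w_-=1/2$ and $w_+-w_-=1$ for laws that are not comparable.
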